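\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Id}{\mathrm{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\smle}{\sigma^2_{\mathrm{MLE}}}
\newcommand{\rmis}{\rho_{\mathrm{misspec}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Sliding Window Approach to the Minimax Optimality\\
of Stochastic Gradient Descent (for Least Squares)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives an elementary proof of the risk bound of Jain, Kakade,
Kidambi, Netrapalli, Pillutla and Sidford for tail averaged stochastic
gradient descent (SGD) on least squares. A sliding average of the iterates
obeys the same linear recursion as the iterates, driven by the sliding
average of the noise, so convexity can take the place of the stationary
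covariance analysis. The proof covers mis-specified models and slightly
improves the constant in the bound.
\end{abstract}

\section{Introduction}

Averaging the iterates of SGD makes it asymptotically as accurate as
empirical risk minimization~\cite{Ruppert,PJ}. For least squares with a
constant stepsize, finite sample bounds are given
in~\cite{BM,DB,JainParallel}. Jain et al.~\cite{Jain} found a short proof
of a bound which has the optimal leading constant and allows for model
mis-specification. They show that the covariance of the iterates increases
to a limit, reduce the risk to the trace of this limit by summing the
correlations between all pairs of iterates, bound the limit crudely by a
series of operators on matrices, and refine that bound through the
stationarity equation. The third of these four steps can be replaced by an
induction from~\cite{Ge} (see also~\cite{Wu}). A further simplification,
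written for Gaussian inputs and additive noise, tracks only the diagonal of
the covariance in an eigenbasis, but retains the sum over
pairs~\cite{Meterez}. Other recent analyses estimate the weight with which
each noise term enters the average~\cite{Zhao,Wan}. These last three works
aim at high dimensional rates and measure the noise by a single scalar,
so their bounds do not give the optimal constant for mis-specified models.

This note keeps the induction and replaces the other three steps by one
scalar observation, Lemma~\ref{lem:window}. No limit, infinite series,
operator on matrices, or correlation between two iterates is computed. The
bias-variance decomposition and the bias bound are those
of~\cite{BM,Jain}. Viewing SGD as gradient descent plus martingale noise goes
back at least to~\cite{PJ}, and the use of an inductive covariance bound to
control that noise is from~\cite{Ge}. Lemma~\ref{lem:window} rests on the
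textbook fact that time invariant linear filters commute, and can be seen as
a case of Young's convolution inequality. The contribution here is its use
to prove the theorem of~\cite{Jain}.

{\bf SGD for least squares.}
Let $(x,y)\in\R^d\times\R$ be a square integrable random pair, and let
$w^*$ minimize
\[
L(w):=\frac12\,\E[(y-w\cdot x)^2]\,.
\]
Given a starting point $w_0$, a stepsize $\gamma>0$ and independent copies
$(x_k,y_k)$ of $(x,y)$, SGD computes
\[
w_k=w_{k-1}+\gamma\,(y_k-w_{k-1}\cdot x_k)\,x_k\,,\qquad k\ge 1\,.
\]

{\bf Notation.}
The symbol $\preceq$ is the semidefinite order, and $\|\cdot\|$ is the
Euclidean or spectral norm. When $A\succ0$, write $\|v\|_A^2:=v^\top Av$ for
a vector $v$, and $\|M\|_A:=\|A^{-1/2}MA^{-1/2}\|$ for a symmetric matrix
$M$. In particular, $M\preceq\|M\|_A\,A$.

{\bf The statistically optimal rate.}
Put
\[
H:=\E[xx^\top]\,,\qquad
\Sigma:=\E[(y-w^*\cdot x)^2xx^\top]\,,\qquad
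\smle:=\frac12\Tr(H^{-1}\Sigma)\,.
\]
The benchmark for $n$ samples is $\smle/n$, the asymptotic excess risk of the
empirical risk minimizer; see~\cite{Vaart,Jain} for its minimax optimality.
The proof below does not use this interpretation.

{\bf Assumptions.}
As in~\cite{Jain}, the matrix $\Sigma$ and the fourth moment of $x$ are
finite, the least eigenvalue $\mu$ of $H$ is positive, and $R^2$ satisfies
\[
\E[\|x\|^2xx^\top]\preceq R^2H\,.
\]
Nothing else is assumed about how $y$ depends on $x$. The optimality of $w^*$
gives $\E[(y-w^*\cdot x)x]=0$, and hence $L(w)-L(w^*)=\frac12\|w-w^*\|_H^2$.

\section{Statistical Risk Bounds}

Mis-specification enters the bound through the ratio
\[
\rmis:=\frac{d\,\|\Sigma\|_H}{\Tr(H^{-1}\Sigma)}\ge1\,,
\]
taken to be $1$ if $\Sigma=0$. For $0\le t<T$, the tail average is
\[
\overline w_{t:T}:=\frac1{T-t}\sum_{k=t}^{T-1}w_k\,,
\]
and the same notation applies to other sequences.

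\begin{theorem}\label{thm:main}
If $0<\gamma\le1/R^2$, then for all $0\le t<T$,
\[
\E[L(\overline w_{t:T})]-L(w^*)\le
\bigg(\sqrt{\frac12\,e^{-\gamma\mu t}R^2\|w_0-w^*\|^2}
+\sqrt{\big(1+\gamma R^2\rmis\big)\frac{\smle}{T-t}}\,\bigg)^2 .
\]
\end{theorem}

Theorem~1 of~\cite{Jain} is this inequality for $\gamma<1/R^2$, with the
coefficient $\gamma R^2$ of $\rmis$ replaced by the larger number
$\gamma R^2/(1-\gamma R^2)$. It therefore follows from
Theorem~\ref{thm:main}. For $0<\epsilon\le1$, the stepsize
$\gamma=\epsilon/(\rmis R^2)$ brings the variance within a factor
$1+\epsilon$ of the benchmark, while the bias decays geometrically in $t$.

\section{Analysis}

The proof consists of three inductions, which bound the bias, the gradient
noise, and the sliding average.

Write $B_k:=\Id-\gamma x_kx_k^\top$ and $D_k:=H-x_kx_k^\top$. The
assumptions on $R^2$ and $\gamma$ give
\begin{align}
\E[B_k^2]&=\Id-2\gamma H+\gamma^2\,\E[\|x\|^2xx^\top]\preceq\Id-\gamma H\,,
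\label{eq:B}\\
\E[D_k^2]&=\E[\|x\|^2xx^\top]-H^2\preceq R^2H-H^2\,.
\label{eq:D}
\end{align}
Since $\E[D_k^2]\succeq0$, Equation~\ref{eq:D} shows that every eigenvalue
$\lambda$ of $H$ satisfies $\lambda\le R^2\le1/\gamma$.

\subsection{The Bias-Variance Decomposition}

The vector $\xi_k:=(y_k-w^*\cdot x_k)x_k$ has mean zero and covariance
$\Sigma$, and the update reads $w_k-w^*=B_k(w_{k-1}-w^*)+\gamma\xi_k$. By
linearity, $w_k-w^*=b_k+v_k$, where
\begin{align*}
b_k&=B_kb_{k-1}\,, & b_0&=w_0-w^*\,,\\
v_k&=B_kv_{k-1}+\gamma\xi_k\,, & v_0&=0\,.
\end{align*}
Both $b_{k-1}$ and $v_{k-1}$ are independent of the sample $(x_k,y_k)$. In
particular, $\E[v_k]=0$ for all $k$.

\medskip\noindent
{\bf Bias.}
The sequence $b_k$ contracts in mean square.

\begin{lemma}\label{lem:bias}
For all $k\ge0$, \ $\E\|b_k\|^2\le e^{-\gamma\mu k}\|w_0-w^*\|^2$.
\end{lemma}

\begin{proof}
Independence and Equation~\ref{eq:B} give
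$\E\|b_k\|^2=\E\big[b_{k-1}^\top\E[B_k^2]\,b_{k-1}\big]
\le(1-\gamma\mu)\,\E\|b_{k-1}\|^2$, and $1-\gamma\mu\le e^{-\gamma\mu}$.
\end{proof}

\noindent
{\bf Variance.}
Since $B_k=\Id-\gamma H+\gamma D_k$, the sequence $v_k$ follows gradient
descent with noise:
\begin{equation}\label{eq:gd}
v_k=(\Id-\gamma H)\,v_{k-1}+\gamma\zeta_k\,,\qquad
\zeta_k:=D_kv_{k-1}+\xi_k\,.
\end{equation}

\begin{lemma}\label{lem:noise}
(Noise bound) The noise satisfies $\E[\zeta_j\zeta_k^\top]=0$ for $j\ne k$, and
\[
\E[\zeta_k\zeta_k^\top]\preceq N:=\Sigma+\gamma R^2\|\Sigma\|_H\,H\,.
\]
\end{lemma}

\begin{proof}
Let $s:=\|\Sigma\|_H$ and $C_k:=\E[v_kv_k^\top]$. The cross terms
$\E[B_kv_{k-1}\xi_k^\top]$ and $\E[D_kv_{k-1}\xi_k^\top]$ vanish, because
$v_{k-1}$ has mean zero and is independent of $(B_k,D_k,\xi_k)$. Now
$C_0=0$, and if $C_{k-1}\preceq\gamma s\,\Id$, then by Equation~\ref{eq:B},
\[
C_k=\E[B_kC_{k-1}B_k]+\gamma^2\Sigma
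\preceq\gamma s\,(\Id-\gamma H)+\gamma^2sH=\gamma s\,\Id\,.
\]
Thus $C_k\preceq\gamma s\,\Id$ for all $k$, and by Equation~\ref{eq:D},
\[
\E[\zeta_k\zeta_k^\top]=\E[D_kC_{k-1}D_k]+\Sigma\preceq\gamma sR^2H+\Sigma=N\,.
\]
Finally, $\zeta_k$ has mean zero given the first $k-1$ samples, which
determine $\zeta_j$ for $j<k$. So $\E[\zeta_j\zeta_k^\top]=0$.
\end{proof}

\subsection{Sliding Window Analysis}

Along an eigenvector of $H$, and after rescaling, Equation~\ref{eq:gd} forms a
convex combination of the current state and the new noise. The next lemma
shows that averages of such a sequence obey the usual bound for a sample mean
of the noise.

\begin{lemma}\label{lem:window}
(Sliding window bound) Let $e_1,e_2,\dots$ be real random variables with
$\E[e_k^2]\le\nu$ and $\E[e_je_k]=0$ for $j\ne k$. Let $a\in[0,1]$, $z_0=0$, and
\[
z_k=(1-a)\,z_{k-1}+a\,e_k\,.
\]
Then $\E[\overline z_{t:T}^{\,2}]\le\nu/(T-t)$ for all $0\le t<T$.
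\end{lemma}

\begin{proof}
Set $z_k=e_k=0$ for $k\le0$, so that the recursion holds for every integer
$k$. Let $n:=T-t$, and let $\overline z_k$ and $\overline e_k$ be the averages
of $z$ and $e$ over the window $\{k-n+1,\dots,k\}$. By orthogonality,
$\E[\overline e_k^{\,2}]\le\nu/n$. Averaging the recursion over the window gives
\[
\overline z_k=(1-a)\,\overline z_{k-1}+a\,\overline e_k\,,
\]
and so, by convexity of the square,
\[
\E[\overline z_k^{\,2}]\le(1-a)\,\E[\overline z_{k-1}^{\,2}]+a\,\nu/n\,.
\]
Since $\overline z_0=0$, induction gives $\E[\overline z_k^{\,2}]\le\nu/n$ for
all $k\ge0$. The case $k=T-1$ is the claim.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $u$ be a unit eigenvector of $H$ with eigenvalue $\lambda$. By
Equation~\ref{eq:gd} and Lemma~\ref{lem:noise}, the hypotheses of
Lemma~\ref{lem:window} hold with
\[
z_k=\lambda\,u^\top v_k\,,\qquad e_k=u^\top\zeta_k\,,\qquad
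a=\gamma\lambda\,,\qquad \nu=u^\top Nu\,.
\]
Hence $\lambda^2\,\E[(u^\top\overline v_{t:T})^2]\le u^\top Nu/(T-t)$.
Dividing by $2\lambda$ and summing over an orthonormal eigenbasis,
\[
\frac12\,\E\|\overline v_{t:T}\|_H^2
\le\frac{\Tr(H^{-1}N)}{2(T-t)}
=\frac{\Tr(H^{-1}\Sigma)+\gamma R^2d\,\|\Sigma\|_H}{2(T-t)}
=\big(1+\gamma R^2\rmis\big)\frac{\smle}{T-t}\,.
\]
Next, $H\preceq R^2\,\Id$, Jensen's inequality and Lemma~\ref{lem:bias} give
\[
\frac12\,\E\|\overline b_{t:T}\|_H^2
\le\frac{R^2}{2(T-t)}\sum_{k=t}^{T-1}\E\|b_k\|^2
\le\frac12\,e^{-\gamma\mu t}R^2\|w_0-w^*\|^2\,.
\]
The expected excess risk equals
$\frac12\E\|\overline b_{t:T}+\overline v_{t:T}\|_H^2$, so the theorem follows
from the triangle inequality for the norm $(\frac12\E\|\cdot\|_H^2)^{1/2}$.
\end{proof}

\end{document}
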